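# Shannon Meets Nyquist at Both Ends: Capacity of Gaussian Channels with Mismatched Transmit and Receive Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an analog Gaussian channel that is sampled at both ends. The transmitter drives finitely many pulse-shaping filters at prescribed symbol rates, and the receiver samples finitely many filters at prescribed rates. The rates may be unequal and incommensurate. For every known channel with bounded, integrable signal-to-noise ratio (SNR) spectrum, we determine the capacity optimized over all stable filter banks. It equals the supremum of the water-filling rate over frequency sets that both ends can pass without aliasing. With one filter at each end, it is given by an optimal transport problem between two circles. The converse rests on a new trace inequality for the water-filling function. For one filter at each end, with unequal rates in the ratio $p/q$ in lowest terms, the worst-case ratio of this capacity to the smaller of the two one-sided capacities is exactly $(p+q-2)/(pq-1)$. For an irrational ratio it is zero. Although aliasing never raises capacity at a given power, it can give an arbitrarily large gain when the same filters must serve two powers.

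## I. Introduction

Chen, Eldar and Goldsmith [1] found the capacity of a Gaussian channel whose output is filtered and sampled below the Nyquist rate. Their optimal receiver keeps the strongest frequencies in each aliased set and rejects the others. Their transmitter can produce any waveform. A digital transmitter, however, has a sampling rate of its own, which ties together all frequencies that differ by a multiple of that rate. When the two rates differ, every frequency belongs to two different aliased sets, and the frequencies preferred by one end may collide at the other. This raises two questions: (1) what is the capacity when both ends are sampled, and is it still optimal to suppress aliasing; (2) how much can be lost merely because the two clocks differ.

### A. Related Work

The optimal equal-rate filter bank of [1] maximizes all singular values of an equivalent channel matrix simultaneously. It therefore does not depend on the transmit power. The same authors later treated general time-preserving receivers [2]. There only the total rate is prescribed, and the optimum is water-filling over the best frequency set of that measure. Kipnis *et al.* [3] developed the source coding counterpart in terms of aliasing-free sets. These works have a single sampling stage.

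Joint transmitter and receiver design goes back to Berger and Tufts [4], and filter-bank transceivers that maximize information rate appear in [5], [6]. In these designs the two ends share a symbol or block rate, and hence share their aliased sets. We know of no earlier solution for unrelated rates, even with one filter at each end.

Several ingredients of our analysis have precedents. The bipartite structure generated by two periods, and its relation to transportation arrays, is used in work on simultaneous tiling [7], [8]. Matching and matroid bounds on ranks and on degrees of minors are classical [9], but they describe only the high-SNR limit of our problem. Frenkel [11] represents quantum relative entropy by a spectral integral along a matrix pencil, and our trace inequality has a similar form. Its proof uses the known description of extremal common bounds of two Hermitian matrices by their kernels [12].

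### B. Contribution

We assume a known channel with bounded, integrable SNR, and filter banks that are stable in the sense of Definition 1.

- **Filter banks at both ends.** Theorem 1 gives the optimized capacity for any finite number of branches and any rates. Ideal alias-free band-pass filters approach it. When all branches have one common rate and both ends have equally many, it reduces to the optimal-filter formulas of [1].
- **A rank bound for water-filling.** Theorem 2 bounds the water-filling value of a diagonal channel placed between any two finite-dimensional contractions. The bound involves only ranks and holds at every SNR, with no additive gap.
- **The cost of mismatched clocks.** For one filter at each end, Theorem 3 gives the exact worst-case loss as a function of the ratio of the rates. Proposition 1 shows that two conclusions of [1] fail here: the strongest frequency may be discarded, and the optimal filters depend on the power.

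### C. Organization

Section II formulates the problem. Section III treats general filter banks, and Section IV treats a single filter at each end. Proofs are in the appendices.

## II. Preliminaries: Channels Sampled at Both Ends

### A. Sampling Mechanisms

We use the complex baseband channel $r(t)=h(t)*x(t)+\eta(t)$, where $\eta$ is white Gaussian noise of unit spectral density. Colored noise can be absorbed into the channel and the receive filters, as in [1, Appendix A]. Throughout, the SNR $\gamma(f)=|H(f)|^2$ is bounded and integrable.

Logarithms are natural, $|E|$ denotes Lebesgue measure, and all sets and functions are measurable. We identify a signal with its Fourier transform in $L^2(\mathbb R)$, and a bounded function of $f$ with the corresponding multiplication operator.

The receiver has $M$ branches. Branch $i$ applies a filter $S_i\in L^2(\mathbb R)$ and samples at rate $\alpha_i>0$. Up to scaling, its $n$th sample is the inner product of $r$ with
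$$s_{i,n}(f)=\alpha_i^{-1/2}\,\overline{S_i(f)}\,e^{-j2\pi fn/\alpha_i}.$$
The transmitter has $N$ branches. Branch $k$ sends symbols at rate $\beta_k>0$ through a filter $G_k\in L^2(\mathbb R)$. The channel input is thus a linear combination of the pulses
$$g_{k,n}(f)=\beta_k^{-1/2}\,G_k(f)\,e^{-j2\pi fn/\beta_k}.$$
We write $\bar\alpha=\sum_i\alpha_i$ and $\bar\beta=\sum_k\beta_k$. As in [1], filters need not be causal.

**Definition 1.** The receive bank is *stable* if there are constants $0<c_1\le c_2<\infty$ such that
$$c_1\sum|d_{i,n}|^2\le\Big\|\sum d_{i,n}s_{i,n}\Big\|^2\le c_2\sum|d_{i,n}|^2$$
for all finitely supported $(d_{i,n})$. Stability of the transmit bank is defined in the same way.

For an equal-rate bank, this is a uniform version of the right-invertibility assumption in [1, Theorem 4].

### B. Capacity Definition

Over a horizon $T$ we use the symbols and samples whose time instants lie in $[0,T)$, subject to $\mathbb E\|x\|^2\le PT$. Let $U_T$ and $V_T$ be isometries from Euclidean spaces onto the spans of the corresponding $s_{i,n}$ and $g_{k,n}$. After invertible changes of coordinates, the system is a vector Gaussian channel with white noise and matrix
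$$A_T=U_T^*HV_T .$$
The information capacity of the two banks is
$$\limsup_{T\to\infty}\frac1T\max_{Q\succeq0,\ \operatorname{tr}Q\le PT}\log\det(I+A_TQA_T^*).\tag{1}$$
We denote by $C_{\boldsymbol\alpha,\boldsymbol\beta}(P)$ the supremum of (1) over all stable banks with the given rates.

### C. Water-Filling in Dual Form

The water-filling rate of a frequency set $E$ is
$$C(E,P)=\sup\Big\{\int_E\log(1+\gamma\xi)\,df:\ \xi\ge0,\ \int_E\xi\,df\le P\Big\}.$$
For $x\ge0$ define
$$\phi(x)=\max_{\xi\ge0}\{\log(1+x\xi)-\xi\}=\begin{cases}\log x-1+1/x,&x\ge1,\\0,&x\le1.\end{cases}$$
For a matrix $A$ with singular values $\sigma_l$, put $\Phi(A)=\sum_l\phi(\sigma_l^2)$. Both $\phi$ and $\sigma\mapsto\phi(\sigma^2)$ are nondecreasing and 1-Lipschitz. The capacity formula for parallel channels [13] gives, for every $\nu>0$,
$$\max_{Q\succeq0,\ \operatorname{tr}Q\le PT}\log\det(I+AQA^*)\le \frac{PT}{\nu}+\Phi(\sqrt\nu A).\tag{2}$$
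Likewise $C(E,P)\le P/\nu+\int_E\phi(\nu\gamma)$, with equality when $\nu$ is the water level.

## III. Filter Banks at Both Ends

### A. Main Results

A set is *alias-free at rate $\lambda$* if no two distinct points of it differ by an integer multiple of $\lambda$.

**Definition 2.** A bounded set $E$ is *admissible* if it has two partitions
$$E=E_1\cup\dots\cup E_M=F_1\cup\dots\cup F_N$$
with $E_i$ alias-free at rate $\alpha_i$ and $F_k$ alias-free at rate $\beta_k$.

For a bounded integrable function $w\ge0$, define
$$K(w)=\inf\Big\{\sum_{i=1}^M\int_0^{\alpha_i}u_i+\sum_{k=1}^N\int_0^{\beta_k}v_k+\int_{\mathbb R}z\Big\}.\tag{3}$$
The infimum is over bounded nonnegative functions such that $u_i$ has period $\alpha_i$, $v_k$ has period $\beta_k$, and
$$w\le u_i+v_k+z\qquad\text{for all }i,k.\tag{4}$$

**Theorem 1.** *Let $\gamma$ be bounded and integrable. For all rates $\alpha_1,\dots,\alpha_M$, $\beta_1,\dots,\beta_N$ and all $P>0$,*
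$$C_{\boldsymbol\alpha,\boldsymbol\beta}(P)=\sup_{E\ \mathrm{admissible}}C(E,P)=\inf_{\nu>0}\Big\{\frac P\nu+K\big(\phi(\nu\gamma)\big)\Big\}.\tag{5}$$
*For every admissible $E$ there are stable banks of ideal band-pass filters, each with an alias-free passband, for which (1) is a limit and equals $C(E,P)$.*

The last expression in (5) can be read as a system of prices. Power costs $1/\nu$. Occupying an aliased set costs $u_i$ in receive branch $i$ and $v_k$ in transmit branch $k$. Occupying the frequency itself costs $z$. Condition (4) says that no frequency is profitable at these prices.

The converse follows from the next result, which assumes no periodic structure.

**Theorem 2.** *Let $U:\mathbb C^n\to L^2(\mathbb R)$ and $V:\mathbb C^m\to L^2(\mathbb R)$ be linear maps of norm at most one. Let $H,a,b$ be bounded functions with $a,b\ge0$ and $\phi(|H|^2)\le a+b$. Then*
$$\Phi(U^*HV)\le\int_0^\infty\operatorname{rank}\big(1_{\{a>s\}}U\big)\,ds+\int_0^\infty\operatorname{rank}\big(1_{\{b>s\}}V\big)\,ds.\tag{6}$$

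### B. Approximate Analysis

This subsection is only for intuition. Take one branch at each end, with rates $\alpha$ and $\beta$. Form a bipartite graph with vertex sets $\mathbb R/\alpha\mathbb Z$ and $\mathbb R/\beta\mathbb Z$, in which the frequency $f$ is an edge from $f\bmod\alpha$ to $f\bmod\beta$. The system acts as a multiple-input multiple-output channel with gain $S(f)H(f)G(f)$ on that edge. Admissible sets are matchings.

If $\alpha=\beta$, each component of the graph is a bundle of parallel edges. The best matching takes the strongest edge of each bundle, which is the rule of [1]. If $\alpha/\beta$ is irrational, the components are infinite, and a choice at one frequency affects choices arbitrarily far away.

One strong edge may also block two weaker ones. One design then maximizes the largest singular value while another maximizes the product of the two largest. The simultaneous maximization used in [1] is therefore unavailable, and our converse uses the particular form of $\phi$.

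### C. Proof Sketch

*1) A trace inequality.* On $(1,\infty)$, the function $1/\phi'(x)=x+1+(x-1)^{-1}$ is the sum of an affine function and an operator decreasing one. This lets us bound $\operatorname{tr}\phi(X)$ by an integral of eigenvalue counts, which ranks control (Appendix A).

*2) Asymptotic ranks.* Szegő-type theorems show that the ranks in (6) are, after a small perturbation, at most $T$ times the measures of suitable folded sets. This gives the upper bound in (5).

*3) Duality.* Simultaneous rational approximation of the rates reduces (3) to a finite network flow problem, whose integral solutions give admissible sets. Steps 2 and 3 are carried out in Appendix B.

## IV. A Single Filter at Each End

### A. Main Results

Let $M=N=1$, with rates $\alpha$ and $\beta$. Adding $\sup_l z(f+l\alpha)$ to $u(f)$ removes the need for $z$ without raising the cost in (3). Hence
$$K(w)=\inf\Big\{\int_0^\alpha u+\int_0^\beta v:\ w\le u+v\Big\},\tag{7}$$
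with $u,v$ bounded, nonnegative and periodic as before. This is the Kantorovich dual of a partial transport problem between circles of lengths $\alpha$ and $\beta$, in which moving mass from $f\bmod\alpha$ to $f\bmod\beta$ earns $w(f)$.

Let $C_\lambda(P)$ be the water-filling rate of $\gamma_\lambda(f)=\sup_l\gamma(f+l\lambda)$ over $[0,\lambda)$. This is the optimal one-sided capacity formula of [1, Theorems 2 and 3] at rate $\lambda$. One might expect the weaker end to determine the capacity. The next theorem says exactly how far this can fail.

**Theorem 3.** *Let $M=N=1$ and $P>0$. Every channel satisfies $C_{\alpha,\beta}\le\min\{C_\alpha,C_\beta\}$, with equality if $\alpha=\beta$. If $\alpha/\beta=p/q\ne1$ in lowest terms, then*
$$C_{\alpha,\beta}\ge\frac{(q-1)C_\alpha+(p-1)C_\beta}{pq-1}.\tag{8}$$
*Moreover, with the infimum taken over bounded integrable $\gamma$ that are not almost everywhere zero,*
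$$\inf_\gamma\frac{C_{\alpha,\beta}(P)}{\min\{C_\alpha(P),C_\beta(P)\}}=\begin{cases}\dfrac{p+q-2}{pq-1},&\alpha/\beta=p/q\ne1,\\[2mm]0,&\alpha/\beta\notin\mathbb Q.\end{cases}\tag{9}$$

*Proof.* See Appendix C. ∎

The ratio in (9) equals one exactly when $p=1$ or $q=1$. Thus a mismatch is harmless for all channels if and only if one rate is an integer multiple of the other. Rates in the ratio $2:3$ guarantee the fraction $3/5$. Rates of 44.1 kHz and 48 kHz, in the ratio $147:160$, guarantee only $305/23519\approx1.3\%$. The channels that we use to approach these values are multiband channels at high SNR.

### B. Dependence of the Optimal Filters on the Power

**Proposition 1.** *Let $\alpha=2$, $\beta=3$ and $\Gamma>1$. Let $H=\sqrt\Gamma$ on $[0,1)$, $H=1$ on $[2,4)$, and $H=0$ elsewhere.*

*(a) For all sufficiently large $P$, the set $E=[2,4)$ attains $C_{2,3}(P)$.*

*(b) Every admissible $E$ satisfies $C(E,P)\le C_{2,3}(P)-\frac12\log\Gamma+3$ for at least one $P\in\{1,\Gamma^2\}$.*

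*(c) There is a single stable pair of filters, both of which alias, whose capacity is at least $C_{2,3}(P)-3$ for every $P>0$.*

*Proof.* See Appendix D. ∎

In (a), the optimal design discards the band $[0,1)$, although it is the strongest in its aliased set at both ends. Parts (b) and (c) show that aliasing can give an unbounded gain if the analog filters are fixed before the power is known. They also show that Theorem 1 cannot be proved by replacing a given pair of filters with an admissible set that is at least as good at all powers.

## V. Conclusions and Future Work

When both ends of a Gaussian channel are sampled, the selection of the strongest frequencies in [1] is replaced by a matching problem. Suppressing aliasing remains optimal at each fixed power, for all rates. The worst-case cost of the second clock depends on the arithmetic of the ratio of the rates.

We have not determined when the supremum in (5) is attained. Proposition 1 also leaves open the best fixed filters for a fading channel, where several SNRs must be served at once.

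## Appendix A: Proof of Theorem 2

Let $\psi:[0,\infty)\to[1,\infty)$ be the inverse of $\phi$ restricted to $[1,\infty)$. Note that $x\le\psi(\phi(x))$ for all $x\ge0$. Write $n_+(B)$ for the number of positive eigenvalues of a Hermitian matrix $B$.

### A. A Trace Inequality

**Lemma 1.** *For positive semidefinite $n\times n$ matrices $X$ and $D$,*
$$\operatorname{tr}\phi(X)\le\operatorname{tr}D+\int_0^\infty n_+\big(X-\psi(D+tI)\big)\,dt.\tag{10}$$

*Proof.* For $x>1$ let
$$\rho(x)=\frac1{\phi'(x)}=x+1+\frac1{x-1}.$$
Put $Y_t=\psi(D+tI)$. For $t>0$ we have $Y_t\succ I$ and $\frac{d}{dt}Y_t=\rho(Y_t)\succ0$. Each ordered eigenvalue of $X-Y_t$ is therefore strictly decreasing, so $X-Y_t$ is singular for at most $n$ values of $t$.

Define
$$\ell(t)=\min\{\operatorname{tr}\phi(Z):\ Z\succeq X,\ Z\succeq Y_t\}.$$
The minimum exists because $\phi(x)\to\infty$ as $x\to\infty$. The function $\ell$ is nondecreasing. Since $\operatorname{tr}\phi$ is monotone in the semidefinite order, $\ell(0)\ge\operatorname{tr}\phi(X)$. For the same reason, $\ell(t_1)=\operatorname{tr}D+nt_1$ once $t_1$ is so large that $Y_{t_1}\succeq X$.

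We claim that
$$\ell'(t)\ge n-n_+(X-Y_t)\quad\text{for almost every }t>0.\tag{11}$$
A nondecreasing function satisfies $\ell(0)\le\ell(t_1)-\int_0^{t_1}\ell'$, so (11) implies (10).

Fix $t>0$ at which $\ell$ is differentiable and $X-Y_t$ is nonsingular. Write $Y=Y_t$, let $Z$ be a minimizer, and set
$$\mathcal K_X=\ker(Z-X),\qquad\mathcal K_Y=\ker(Z-Y).$$

*Step 1: the kernels are complementary.* They intersect trivially because $X-Y$ is nonsingular. Suppose that $y\ne0$ is orthogonal to both. Then $y$ lies in the ranges of $Z-X$ and $Z-Y$, so $Z-\epsilon yy^*$ is feasible for small $\epsilon>0$. Its objective value is smaller because $\phi'(Z)\succ0$, which is a contradiction. Thus $\mathbb C^n=\mathcal K_X\oplus\mathcal K_Y$.

Every nonzero $y\in\mathcal K_X$ satisfies $y^*(X-Y)y=y^*(Z-Y)y>0$. Hence $\dim\mathcal K_X\le n_+(X-Y)$, and
$$\dim\mathcal K_Y\ge n-n_+(X-Y).\tag{12}$$

*Step 2: a comparison on $\mathcal K_Y$.* For $y\in\mathcal K_Y$ we have $y^*Zy=y^*Yy$. Also $(Z-I)^{-1}\preceq(Y-I)^{-1}$, because $Z\succeq Y\succ I$. The form of $\rho$ therefore gives
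$$y^*\rho(Z)y\le y^*\rho(Y)y,\qquad y\in\mathcal K_Y.\tag{13}$$

*Step 3: a feasible perturbation.* Let $R$ be the oblique projection onto $\mathcal K_Y$ along $\mathcal K_X$. For $\zeta>0$ put
$$\Delta=\tfrac12\big(\rho(Z)R+R^*\rho(Z)\big)-\zeta I.$$
The quadratic form of $-\Delta$ is positive definite on $\mathcal K_X$. By (13), the form of $\rho(Y)-\Delta$ is positive definite on $\mathcal K_Y$.

If $B_0\succeq0$ and the form of a Hermitian $B_1$ is positive definite on $\ker B_0$, then $cB_0+B_1\succ0$ for large $c$. Consequently $B_0+hB_1+o(h)\succeq0$ for small $h>0$. Apply this to
$$Z-h\Delta-X=(Z-X)-h\Delta$$
and to
$$Z-h\Delta-Y_{t-h}=(Z-Y)+h\big(\rho(Y)-\Delta\big)+o(h).$$
It follows that $Z-h\Delta$ is feasible at $t-h$, and hence
$$\ell(t-h)\le\ell(t)-h\operatorname{tr}\big(\phi'(Z)\Delta\big)+o(h).$$
Since $\phi'(Z)\rho(Z)=I$ and $\operatorname{tr}R=\dim\mathcal K_Y$, we obtain
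$$\ell'(t)\ge\dim\mathcal K_Y-\zeta\operatorname{tr}\phi'(Z).$$
Letting $\zeta\to0$ and using (12) proves (11). ∎

### B. From Eigenvalue Counts to Ranks

Let $\Pi_s$ be the orthogonal projection of $\mathbb C^n$ onto $(\ker 1_{\{a>s\}}U)^\perp$. Define $\Pi_s'$ on $\mathbb C^m$ in the same way from $b$ and $V$. The projections $\Pi_s$ decrease with $s$ and vanish for large $s$. Put
$$D=\int_0^\infty\Pi_s\,ds.$$
Then $\operatorname{tr}D$ is the first integral in (6).

Fix $t>0$. The $\Pi_s$ are nested, so they are diagonal in a common orthonormal basis. In that basis one reads off
$$\psi(D+tI)=\psi(t)I+\int_0^\infty\psi'(s+t)\,\Pi_s\,ds.$$
Similarly, $\psi(a+t)=\psi(t)+\int_0^\infty\psi'(s+t)1_{\{a>s\}}\,ds$. The matrix $U^*1_{\{a>s\}}U$ lies between $0$ and $I$ and vanishes on $\ker\Pi_s$, so it is at most $\Pi_s$. Therefore
$$U^*\psi(a+t)U\preceq\psi(D+tI).$$

Let $A=U^*HV$. By the definition of $\Pi'_t$,
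$$A(I-\Pi_t')=U^*H1_{\{b\le t\}}V(I-\Pi_t').$$
On the set $\{b\le t\}$ we have $|H|^2\le\psi(a+t)$. Hence
$$A(I-\Pi_t')A^*\preceq U^*|H|^21_{\{b\le t\}}U\preceq\psi(D+tI).$$
Thus $AA^*-\psi(D+tI)\preceq A\Pi_t'A^*$, and
$$n_+\big(AA^*-\psi(D+tI)\big)\le\operatorname{rank}\Pi_t'=\operatorname{rank}\big(1_{\{b>t\}}V\big).$$
Lemma 1 with $X=AA^*$ gives (6). ∎

## Appendix B: Proof of Theorem 1

Let $C^\star(P)$ denote the supremum in (5), and let $C^{\mathrm u}(P)$ denote the infimum. After some preliminaries, we prove in turn that
$$C_{\boldsymbol\alpha,\boldsymbol\beta}\le C^{\mathrm u}\le C^\star\le C_{\boldsymbol\alpha,\boldsymbol\beta}.$$
All three quantities vanish if $\gamma=0$ almost everywhere, so we exclude that case.

### A. Preliminaries on Toeplitz Operators

Let $\chi_T$ be the orthogonal projection that restricts a signal to the time interval $[0,T)$. Let $\|\cdot\|_{\mathrm F}$ be the Hilbert–Schmidt norm. We use three classical results, in which $F$ is any nondecreasing Lipschitz function on $[0,\infty)$ with $F(0)=0$.

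**Fact 1** (Szegő [14]; block form [15]). Let $B(\theta)$, $0\le\theta<1$, be a bounded matrix-valued function, possibly rectangular. The singular values of its Toeplitz section with $n\times n$ blocks satisfy
$$\frac1n\sum_lF(\sigma_l^2)\to\int_0^1\operatorname{tr}F\big(B(\theta)B(\theta)^*\big)\,d\theta.$$

**Fact 2** (Kac–Murdock–Szegő [16]; see also [14] and [13, Section 8.5]). If $g(f)\ge0$ is bounded and integrable, then $T^{-1}\operatorname{tr}F(\chi_Tg\chi_T)\to\int F(g)\,df$.

**Fact 3** (Weyl and Mirsky; see [17]). The ordered singular values of two Hilbert–Schmidt operators $B$ and $B'$ differ by at most $\|B-B'\|$ in $\ell^\infty$ and by at most $\|B-B'\|_{\mathrm F}$ in $\ell^2$.

Write $\operatorname{rk}_\epsilon B$ for the number of singular values of $B$ exceeding $\epsilon$. It is the least rank of an operator within distance $\epsilon$ of $B$. Hence
$$\operatorname{rk}_{\epsilon+\epsilon'}(B+B')\le\operatorname{rk}_\epsilon B+\operatorname{rk}_{\epsilon'}B'.$$

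Let $\Sigma_T$ be the map whose columns are the $s_{i,n}$ with $0\le n/\alpha_i<T$. It has $n_T=\bar\alpha T+O(1)$ columns. They are time translates of finitely many $L^2$ functions, so for each $\epsilon>0$ all but boundedly many have energy below $\epsilon$ outside $[0,T)$. Thus
$$\|(I-\chi_T)\Sigma_T\|_{\mathrm F}^2=o(T).\tag{14}$$
The same holds for the transmit bank.

### B. The Converse

For $B\subset\mathbb R$ define
$$r_{\boldsymbol\alpha}(B)=\inf\Big\{\sum_i\big|\Omega_i\cap[0,\alpha_i)\big|+\Big|B\setminus\bigcap_i\Omega_i\Big|\Big\},$$
where $\Omega_i$ ranges over $\alpha_i$-periodic sets. This quantity is monotone in $B$ and at most $\bar\alpha$. Define $r_{\boldsymbol\beta}$ likewise.

**Lemma 2.** *For a stable receive bank, every set $B$ and every $\epsilon>0$,*
$$\limsup_{T\to\infty}T^{-1}\operatorname{rk}_\epsilon(1_BU_T)\le r_{\boldsymbol\alpha}(B).$$
*The same holds for a stable transmit bank, with $V_T$ and $r_{\boldsymbol\beta}$.*

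*Proof.* We may take $U_T=\Sigma_T(\Sigma_T^*\Sigma_T)^{-1/2}$. The second factor has norm at most $c_1^{-1/2}$, so it suffices to prove the bound for $\Sigma_T$ and every $\epsilon$.

Fix periodic sets $\Omega_i$. Put $B'=B\cap\bigcap_i\Omega_i$ and $B''=B\setminus B'$, where we may assume $|B''|<\infty$. Let $\Sigma_{i,T}$ be $\Sigma_T$ with the columns outside branch $i$ set to zero. Then
$$1_B\Sigma_T=\sum_i1_{B'}1_{\Omega_i}\Sigma_{i,T}+1_{B''}\chi_T\Sigma_T+1_{B''}(I-\chi_T)\Sigma_T.$$
We bound $\operatorname{rk}_{\epsilon'}$ of each term, for arbitrary fixed $\epsilon'>0$.

The branch-$i$ columns of $1_{\Omega_i}\Sigma_{i,T}$ have a Toeplitz Gram matrix of size $\lceil\alpha_iT\rceil$. Its symbol is
$$1_{\Omega_i}(f)\sum_l|S_i(f+l\alpha_i)|^2,\qquad 0\le f<\alpha_i.$$
This symbol is bounded, by stability, and vanishes outside $\Omega_i$. Fact 1, with $F(x)=\min\{cx,1\}$ for a large constant $c$, bounds the count by $T|\Omega_i\cap[0,\alpha_i)|+o(T)$.

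Since $\|\Sigma_T\|^2\le c_2$, Fact 2 with $g=1_{B''}$ and an $F$ of the same form bounds the count for the middle term by $T|B''|+o(T)$. By (14), the count for the last term is $o(T)$. Add these bounds with $\epsilon'=\epsilon/(M+2)$, and take the infimum over the $\Omega_i$. ∎

Theorem 2 involves exact ranks, which the next lemma supplies.

**Lemma 3.** *Let $U:\mathbb C^n\to L^2(\mathbb R)$ be an isometry, let $B_0\supset\dots\supset B_{L-1}$, and let $\epsilon>0$. There is a map $\hat U$ with $\|\hat U\|\le1$, $\|\hat U-U\|\le2L\epsilon$, and $\operatorname{rank}(1_{B_l}\hat U)\le\operatorname{rk}_\epsilon(1_{B_l}U)$ for every $l$.*

*Proof.* Put $\Pi_{-1}=I$. Recursively, let $\Pi_l$ project onto the span of the right singular vectors of $1_{B_l}U\Pi_{l-1}$ whose singular values exceed $\epsilon$. Then
$$\Pi_l\preceq\Pi_{l-1},\qquad\operatorname{rank}\Pi_l\le\operatorname{rk}_\epsilon(1_{B_l}U),\qquad\|1_{B_l}U(\Pi_{l-1}-\Pi_l)\|\le\epsilon.$$
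Set $\tilde U=U-\sum_{l=0}^{L-1}1_{B_l}U(\Pi_{l-1}-\Pi_l)$, so that $\|\tilde U-U\|\le L\epsilon$. Because the sets are nested,
$$1_{B_m}\tilde U=1_{B_m}U\Pi_m-\sum_{l>m}1_{B_l}U(\Pi_{l-1}-\Pi_l).$$
This map vanishes on $\ker\Pi_m$. Take $\hat U=\tilde U/(1+L\epsilon)$. ∎

Now fix stable banks, a number $\nu>0$, and functions $u_i,v_k,z$ satisfying (4) for $w=\phi(\nu\gamma)$. Put
$$u=\min_iu_i,\qquad a=u+z,\qquad b=\min_kv_k.$$
Then $\phi(\nu\gamma)\le a+b$. With $\Omega_i=\{u_i>s\}$, the set $\{a>s\}\setminus\bigcap_i\Omega_i$ equals $\{u\le s<u+z\}$. Integrating over $s$, and arguing in the same way for $b$, gives
$$\int_0^\infty\big[r_{\boldsymbol\alpha}(\{a>s\})+r_{\boldsymbol\beta}(\{b>s\})\big]ds\le\sum_i\int_0^{\alpha_i}u_i+\sum_k\int_0^{\beta_k}v_k+\int z.\tag{15}$$

Fix $\kappa>0$ and an integer $L$ with $a,b\le L\kappa$. Apply Lemma 3 to $U_T$ with the sets $\{a>l\kappa\}$, and to $V_T$ with the sets $\{b>l\kappa\}$, for $0\le l<L$. The resulting maps satisfy
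$$\|\hat U^*H\hat V-A_T\|\le4L\epsilon\|H\|_\infty.$$
Apply Theorem 2 to $\hat U$, $\hat V$ and $\sqrt\nu H$, with $a$ and $b$ rounded up to multiples of $\kappa$. Together with Fact 3 and Lemma 2, it gives
$$\limsup_{T\to\infty}\frac{\Phi(\sqrt\nu A_T)}T\le\kappa\sum_{l=0}^{L-1}\big[r_{\boldsymbol\alpha}(\{a>l\kappa\})+r_{\boldsymbol\beta}(\{b>l\kappa\})\big]+4L\epsilon\bar\alpha\sqrt\nu\|H\|_\infty.$$
By monotonicity, the first term on the right exceeds the left side of (15) by at most $\kappa(\bar\alpha+\bar\beta)$. Let $\epsilon\to0$, then $\kappa\to0$, and then take the infimum over $u_i,v_k,z$. We obtain
$$\limsup_{T\to\infty}T^{-1}\Phi(\sqrt\nu A_T)\le K(\phi(\nu\gamma)).$$
With (2), this proves $C_{\boldsymbol\alpha,\boldsymbol\beta}\le C^{\mathrm u}$.

### C. Frequency Discretization and Duality

Let $\lambda$ range over the $M+N$ rates, and let $\lambda_0$ be the smallest of them. Fix $W>0$ and $0<\zeta<1/2$, and put $L_0=1+4(W+1)/\lambda_0$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily small $\delta\le\min\{1,\lambda_0\}$ and positive integers $m(\lambda)$ such that
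$$|l\lambda-l\,m(\lambda)\delta|\le\zeta\delta\qquad\text{for every rate }\lambda\text{ and every integer }|l|\le L_0.\tag{16}$$
In particular $m(\lambda)\delta\ge\lambda/2$.

Consider the cells $I_c=[c\delta,(c+1)\delta)$, $c\in\mathbb Z$, that meet $[-W,W]$. Their cores are $I_c^\circ=((c+\zeta)\delta,(c+1-\zeta)\delta)$. These cells have two properties.

**(G1)** A union of cores whose indices are distinct modulo $m(\lambda)$ is alias-free at rate $\lambda$. Indeed, suppose $f\in I_c^\circ$ and $f+l\lambda\in I_{c'}^\circ$. Then $|l|\le L_0$, so (16) gives $c'=c+l\,m(\lambda)$. This forces $l=0$.

**(G2)** The cells in one residue class modulo $m(\lambda)$ lie in $J+\lambda\mathbb Z$ for an interval $J$ of length $(1+2\zeta)\delta$. Indeed, fix one of them, $I_c$. Any other has index $c'=c+l\,m(\lambda)$ with $|l|\le L_0$, and then $I_{c'}-l\lambda\subset I_c+[-\zeta\delta,\zeta\delta]$.

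**Lemma 4.** *For bounded integrable $w\ge0$, we have $K(w)=\sup_{E\ \mathrm{admissible}}\int_Ew$.*

*Proof.* Integrate (4) over $E_i\cap F_k$ and sum over $i$ and $k$. Since $E_i$ is alias-free, $\int_{E_i}u_i\le\int_0^{\alpha_i}u_i$, and similarly for $F_k$. Thus $\int_Ew\le K(w)$.

Both sides of the asserted identity are 1-Lipschitz in the $L^1$ norm of $w$; for $K$, absorb the difference into $z$. We may therefore assume that $w$ is continuous and supported in $[-W,W]$, with modulus of continuity $\omega$.

Let $w_c=\sup_{I_c}w$. Maximize $\sum_{c,i,k}w_cx_{cik}$ over $x\ge0$ subject to
$$\sum_{i,k}x_{cik}\le1,\qquad\sum_{c\equiv r\ (m(\alpha_i))}\ \sum_kx_{cik}\le1,\qquad\sum_{c\equiv r\ (m(\beta_k))}\ \sum_ix_{cik}\le1.$$
There is one constraint for each cell $c$, each pair $(i,r)$, and each pair $(k,r)$, respectively. Call the optimal value $\Lambda$.

This is a network flow problem, in which $x_{cik}$ is the flow on the path
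$$\text{source}\to(i,\ c\bmod m(\alpha_i))\to c^{\rm in}\to c^{\rm out}\to(k,\ c\bmod m(\beta_k))\to\text{sink}.$$
The first, middle and last arcs have unit capacity, and the middle arc earns $w_c$ per unit of flow. A flow problem with integer capacities has an integral optimum [10], so some optimal $x$ takes values in $\{0,1\}$.

Let $E$ be the union of the cores of the cells that this $x$ selects. By (G1), $E$ is admissible. In particular $|E|\le\bar\alpha$, and so
$$\int_Ew\ge(1-2\zeta)\delta\Lambda-\bar\alpha\,\omega(\delta).$$

By linear programming duality, there are nonnegative numbers $z_c,u_{i,r},v_{k,r}$ with total sum $\Lambda$ such that
$$w_c\le z_c+u_{i,\,c\bmod m(\alpha_i)}+v_{k,\,c\bmod m(\beta_k)}\qquad\text{for all }c,i,k.$$
Put $z=\sum_cz_c1_{I_c}$ and $u_i=\sum_ru_{i,r}1_{J_{i,r}+\alpha_i\mathbb Z}$, where $J_{i,r}$ is the interval from (G2). Define $v_k$ likewise. These functions satisfy (4), so $K(w)\le(1+2\zeta)\delta\Lambda$.

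Combining the two estimates,
$$\int_Ew\ge\frac{1-2\zeta}{1+2\zeta}K(w)-\bar\alpha\,\omega(\delta).$$
Let $\delta\to0$ and then $\zeta\to0$. ∎

The filters are time-invariant, so concavity in the power cannot be obtained by time sharing. We share frequencies instead.

**Lemma 5.** *The function $C^\star$ is concave on $(0,\infty)$.*

*Proof.* Let $E^0,E^1\subset[-W,W]$ be admissible, with power allocations $\xi^0,\xi^1$ of total power at most $P_0,P_1>0$. Fix $0<\theta<1$ and $0<\zeta<\min\{\theta,1-\theta\}/2$, and take $\delta$ as in (16).

Let $\Omega^0$ and $\Omega^1$ be the sets of $f$ for which the fractional part of $f/\delta$ lies in $(\zeta,\theta-\zeta)$ and in $(\theta+\zeta,1-\zeta)$, respectively. By (16), within $[-W,W]$ no point of $\Omega^0$ differs from a point of $\Omega^1$ by a multiple of any of the rates. Hence
$$E=(E^0\cap\Omega^0)\cup(E^1\cap\Omega^1)$$
is admissible. Use $\xi^0$ on its first part and $\xi^1$ on its second.

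As $\delta\to0$, the integrals of any $g\in L^1$ over $\Omega^0$ and $\Omega^1$ tend to $(\theta-2\zeta)\int g$ and $(1-\theta-2\zeta)\int g$. This is clear for indicators of intervals and follows in general by density. Thus, for small $\delta$, the power used is at most $\theta P_0+(1-\theta)P_1$. The rate tends to the combination of the two original rates with weights $\theta-2\zeta$ and $1-\theta-2\zeta$. Let $\zeta\to0$ and take suprema. ∎

The function $C^\star$ is finite, nondecreasing, concave and unbounded. At any $P>0$ it therefore has a positive supergradient, which we write as $1/\nu$. Then
$$C^\star(P)-\frac P\nu=\sup_{P'>0}\Big\{C^\star(P')-\frac{P'}\nu\Big\}\ge\sup_{E\ \mathrm{admissible}}\int_E\phi(\nu\gamma)=K(\phi(\nu\gamma)).$$
The inequality uses the allocation $\xi=[\nu-1/\gamma]^+$ on $E$, with $P'\downarrow0$ if this allocation has zero power. The last equality is Lemma 4. This proves $C^{\mathrm u}\le C^\star$.

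### D. Achievability

Let $E$ be admissible. Enlarge each $E_i$ to a bounded set $\tilde E_i$ that contains exactly one point of every coset of $\alpha_i\mathbb Z$. To do so, add a translate of the missing residues by a large multiple of $\alpha_i$. Enlarge each $F_k$ to $\tilde F_k$ in the same way. Choose the added pieces disjoint from one another and from $E$. The unions $\tilde E=\bigcup_i\tilde E_i$ and $\tilde F=\bigcup_k\tilde F_k$ then satisfy $\tilde E\cap\tilde F=E$.

Take $S_i=1_{\tilde E_i}$ and $G_k=1_{\tilde F_k}$. The $s_{i,n}$ form an orthonormal basis of $L^2(\tilde E)$, and the $g_{k,n}$ form one of $L^2(\tilde F)$. Both banks are stable, and we may take $U_T=\Sigma_T$. By (14),
$$\|U_TU_T^*-\chi_T1_{\tilde E}\|_{\mathrm F}^2=n_T+\bar\alpha T-2\|\chi_T\Sigma_T\|_{\mathrm F}^2=o(T).$$
Likewise $\|V_TV_T^*-1_{\tilde F}\chi_T\|_{\mathrm F}^2=o(T)$. If $h_E$ is the impulse response of $H1_E$, dominated convergence gives
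$$\|(I-\chi_T)H1_E\chi_T\|_{\mathrm F}^2=\int|h_E(t)|^2\min\{|t|,T\}\,dt=o(T).$$
These three estimates imply
$$\|U_TA_TV_T^*-H1_E\chi_T\|_{\mathrm F}=o(\sqrt T).$$

Both operators have Hilbert–Schmidt norm $O(\sqrt T)$. By Fact 3 and the Cauchy–Schwarz inequality, their squared singular values differ by $o(T)$ in $\ell^1$. Fact 2 now gives
$$\frac1T\operatorname{tr}F(A_TA_T^*)\to\int_EF(\gamma)\,df.\tag{17}$$

Apply (17) to $F(x)=[\nu-1/x]^+$ and to $F(x)=\log^+(\nu x)$. Whenever $\int_E[\nu-1/\gamma]^+<P$, water-filling at level $\nu$ is feasible for large $T$, and its rate tends to $\int_E\log^+(\nu\gamma)$. The supremum of these rates is $C(E,P)$. Conversely, (2) and (17) with $F(x)=\phi(\nu x)$ bound (1) above by $C(E,P)$.

Thus (1) is a limit equal to $C(E,P)$, and $C^\star\le C_{\boldsymbol\alpha,\boldsymbol\beta}$. ∎

## Appendix C: Proof of Theorem 3

### A. Bounds for Every Channel

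Put $J_\lambda(\nu)=\int_0^\lambda\phi(\nu\gamma_\lambda)$, so that $C_\lambda=\inf_\nu\{P/\nu+J_\lambda(\nu)\}$. Write $K=K(\phi(\nu\gamma))$. Taking $u=\phi(\nu\gamma_\alpha)$ and $v=0$ in (7) gives $K\le J_\alpha$. Hence $C_{\alpha,\beta}\le C_\alpha$, and by symmetry $C_{\alpha,\beta}\le C_\beta$.

Let $\alpha=p\tau$ and $\beta=q\tau$. Take $u,v$ feasible in (7), with integrals $\bar u,\bar v$ over one period. For all integers $r$ and $l$,
$$\phi\big(\nu\gamma(f+r\tau+l\alpha)\big)\le u(f+r\tau)+\sum_{s=0}^{q-1}v(f+s\tau).$$
Take the supremum over $l$, sum over $0\le r<p$, and integrate over $f\in[0,\tau)$. Together with the symmetric argument, this gives
$$J_\alpha\le\bar u+p\bar v,\qquad J_\beta\le q\bar u+\bar v.$$
For $p=q=1$ we get $J_\alpha\le K$, and so $C_{\alpha,\alpha}=C_\alpha$. In general,
$$(q-1)J_\alpha+(p-1)J_\beta\le(pq-1)(\bar u+\bar v).$$
Since $p+q-2\le pq-1$, it follows that
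$$(q-1)C_\alpha+(p-1)C_\beta\le(pq-1)\Big(\frac P\nu+K\Big).$$
Taking the infimum over $\nu$ proves (8). In the rational case this gives the lower bound in (9), with equality when $p=1$ or $q=1$.

### B. Worst-Case Channels

Let $p,q\ge2$, and put $I=[0,\delta)$ with $\delta=\tau$. For $\Gamma>1$ define
$$\gamma=\begin{cases}\Gamma^{p+q-2}&\text{on }I,\\ \Gamma^{p-1}&\text{on }I+l\alpha,\quad1\le l\le q-1,\\ \Gamma^{q-1}&\text{on }I+l\beta,\quad1\le l\le p-1,\end{cases}$$
and $\gamma=0$ elsewhere. Because $p$ and $q$ are coprime, three things hold: these intervals are disjoint, the set $\bigcup_{l=0}^{p-1}(I+l\beta)$ is alias-free at rate $\alpha$, and the set $\bigcup_{l=0}^{q-1}(I+l\alpha)$ is alias-free at rate $\beta$.

On each of these two sets the exponents of $\Gamma$ sum to $p+q-2+(p-1)(q-1)=pq-1$. Uniform power allocation gives
$$\min\{C_\alpha,C_\beta\}\ge\delta(pq-1)\log\Gamma-O(1)\qquad(\Gamma\to\infty).$$

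On the other hand, $\phi(x)\le\log^+x$. For $\nu=1$, the functions
$$u=(p-1)(\log\Gamma)\,1_{I+\alpha\mathbb Z},\qquad v=(q-1)(\log\Gamma)\,1_{I+\beta\mathbb Z}$$
are therefore feasible in (7). By Theorem 1,
$$C_{\alpha,\beta}\le P+\delta(p+q-2)\log\Gamma.$$
Letting $\Gamma\to\infty$ proves (9) for rational ratios.

If $\alpha/\beta$ is irrational, use the same construction with arbitrary integers $p=q\ge2$. The three properties of the intervals hold once $\delta$ is small enough. The infimum in (9) is then at most $2/(p+1)$ for every $p$, and hence is zero. ∎

## Appendix D: Proof of Proposition 1

*(a)* The set $[2,4)$ is admissible and has rate $2\log(1+P/2)$. Put $\nu=1+P/2$. For large $P$ we have $\phi(\Gamma\nu)\le2\phi(\nu)$. Then
$$u=\phi(\nu)1_{[0,1)+2\mathbb Z},\qquad v=\phi(\nu)1_{[0,1)+3\mathbb Z}$$
are feasible in (7). Hence $C_{2,3}(P)\le P/\nu+2\phi(\nu)=2\log\nu$.

*(b)* Let $R_1=\log(1+\Gamma P)$ and $R_2=2\log(1+P/2)$. These are the rates of the admissible sets $[0,1)$ and $[2,4)$.

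Let $E$ be admissible, and put $\theta=|E\cap[0,1)|$. A point $f\in E\cap[0,1)$ excludes both $f+2$ and $f+3$ from $E$, so $|E\cap[2,4)|\le2(1-\theta)$. Give each of the two parts the full power $P$, and use the inequality $\theta\log(1+x/\theta)\le\theta\log(1+x)+1/e$. This yields
$$C(E,P)\le\theta R_1+(1-\theta)R_2+3/e.\tag{18}$$
By Theorem 1,
$$\max\{R_1,R_2\}\le C_{2,3}(P)\le\max\{R_1,R_2\}+3/e.\tag{19}$$

At $P=1$ we have $R_1-R_2\ge\log(\Gamma/8)$. At $P=\Gamma^2$ we have $R_2-R_1\ge\log(\Gamma/8)$. By (18) and (19), the losses $C_{2,3}(P)-C(E,P)$ at these two powers have average at least
$$\tfrac12\log(\Gamma/8)-3/e>\tfrac12\log\Gamma-3.$$

*(c)* Take
$$S=2^{-1/2}\,1_{[0,1)\cup[2,3)}+1_{[3,4)},\qquad G=2^{-1/2}\,1_{[0,1)\cup[3,4)}+1_{[1,3)}.$$
Since $\sum_l|S(f+2l)|^2=\sum_l|G(f+3l)|^2=1$, both families of translates are orthonormal, and hence stable.

For integer $T$, group the two samples and the three symbols in each unit of time. Then $A_T$ is block Toeplitz. Its symbol equals
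$$\mathbf A=\begin{pmatrix}\sqrt\Gamma/2&0&1/\sqrt2\\1/\sqrt2&0&0\end{pmatrix}$$
up to frequency-dependent unitary factors on the left and right, which are products of discrete Fourier matrices and diagonal phases. By Fact 1 and the argument following (17), the capacity (1) is at least the capacity of the matrix channel $\mathbf A$ at power $P$.

Putting all the power on the first column achieves at least $\log(1+\Gamma P/4)\ge R_1-\log4$. Splitting it equally between the first and third columns achieves
$$\log\Big(1+\Big(1+\frac\Gamma4\Big)\frac P2+\frac{P^2}{16}\Big)\ge R_2-\log4.$$
By (19), the loss is at most $\log4+3/e<3$ for every $P$. ∎
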